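\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{result}{Result}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\absn}[1]{\lVert\,|#1|\,\rVert}
\newcommand{\polylog}{\mathrm{polylog}}

\title{Nearly optimal constant-query block encodings\\ in the QRAM data structure model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum linear algebra in the QRAM data structure model takes time proportional to the normalization $\mu$ of a block encoding of the stored matrix $A\in\R^{m\times n}$. The best $\mu$ available to the quantum walks of Kerenidis and Prakash is $\absn{A}$, the spectral norm of the entrywise absolute value. They left open whether an efficient data structure attains it, and whether more general walks reach $\norm{A}$. We settle both questions, up to polylogarithmic factors, for circuits that query an efficient data structure a constant number of times.

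For fixed-point entries, we give a deterministic data structure with worst-case polylogarithmic update time and a four-query block encoding with $\mu=\widetilde O(\absn{A})$. Conversely, take any data structure with this update time and any pattern of magnitudes. If the entries have random signs and arrive in a suitable order, then with high probability a constant-query encoding with small inverse polynomial error has $\mu=\widetilde\Omega(\absn{A})$. Nothing is assumed about the contents of the cells. For dense random sign matrices, the bound extends to polylogarithmically many queries when each cell is a function of a connected region of the matrix and each entry lies in polylogarithmically many regions. The same method shows that synthesizing all $k$-qubit unitaries to small constant error from a Boolean oracle on $2k+O(\log k)$ bits requires $\Omega(k/\log k)$ queries.
\end{abstract}

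\section{Introduction}

The linear system solver of Harrow, Hassidim and Lloyd \cite{HHL} is fast for sparse, well-conditioned matrices. To handle dense data, Kerenidis and Prakash \cite{KP} stored the matrix in a classical data structure that is cheap to update and can be read in superposition. Their algorithms for linear systems, least squares and gradient descent all depend on the data structure through one number. This is the factor $\mu$ by which $A$ is scaled down when it is embedded in a quantum circuit.

Their walks come from entrywise factorizations $A/\mu=P\circ Q$, where the rows of $P$ and the columns of $Q$ have norm at most $1$. They gave efficient data structures for
\begin{equation}\label{kpmu}
\mu=\norm{A}_F\qquad\text{and}\qquad \mu=\sqrt{s_{2p}(A)\,s_{2(1-p)}(A^\top)},\quad p\in[0,1],
\end{equation}
where $s_p(A)=\max_i\sum_j|a_{ij}|^p$. The least $\mu$ over all factorizations is $\absn{A}$ \cite{M90}. It can be smaller than every value in \eqref{kpmu} by a factor of order $\sqrt n$, and it can exceed $\norm A$ by a factor of the same order.

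Two questions were left open in \cite{KP}. The first is whether an efficient data structure can support $\mu=\absn A$. The optimal factorization uses the top singular vectors of $|A|$, and it was not known how to maintain these under updates. The second, which goes back to Childs \cite{C10}, is whether a more general walk can achieve $\mu=\norm A$.

The second question has gained in interest since the solution of the unitary synthesis problem \cite{OAI,BRSL}. With a memory of quasi-polynomial size, $O(\log n)$ queries now suffice for $\mu=O(\norm A)$. With a memory of exponential size, a constant number suffice \cite{NSY}. A lower bound for circuits with several queries must therefore use the efficiency of the data structure.

We answer the first question positively, up to polylogarithmic factors. We answer the second negatively for all efficient data structures, provided the circuit makes few queries.

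\subsection{The QRAM data structure model}

We write $\norm A$ for the spectral norm, $\norm A_F$ for the Frobenius norm and $|A|$ for the matrix with entries $|a_{ij}|$. The symbols $\widetilde O$ and $\widetilde\Omega$ hide factors $\polylog(mn)$.

A \emph{memory} with word size $w$ is a map $M:\{0,1\}^w\to\{0,1\}^w$ from cells to their contents. A \emph{query} is the unitary $O_M:\ket{c,z}\mapsto\ket{c,z\oplus M(c)}$. A \emph{$T$-query circuit}, for $T\ge1$, is a product
\[
W_M=V_TO_MV_{T-1}\cdots V_1O_MV_0
\]
in which the unitaries $V_\tau$ do not depend on $M$. Its \emph{block} is the $m\times n$ matrix $U_M$ with entries $\langle i,0|W_M\ket{j,0}$. The circuit and the memory form a \emph{$(\mu,\epsilon)$-encoding} of $A$ if $\mu>0$ and $\norm{\mu U_M-A}\le\epsilon$.

\begin{definition}
A QRAM data structure consists of a fixed circuit and a classical algorithm that modifies the memory when it receives an update $(i,j,a_{ij})$. It is \emph{efficient} if the word size and the worst-case time per update are $\polylog(mn)$, and it occupies $\polylog(mn)$ cells per nonzero entry of $A$.
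\end{definition}

This is the efficiency requirement of \cite{KP}. The value of $\mu$ may change from one update to the next. In our lower bounds, the number of qubits and the gates between queries are unrestricted.

\subsection{An efficient data structure for the optimal walk}

Our first result attains the optimal walk parameter without computing singular vectors.

\begin{result}[Theorem \ref{upper}]
For fixed-point entries of $\polylog(mn)$ bits, there is a deterministic efficient QRAM data structure that maintains a $(\mu,0)$-encoding of $A$ with $\mu=\widetilde O(\absn A)$. Its circuit has four queries and $\polylog(mn)$ gates.
\end{result}

Given an estimate of $\norm{A^{-1}}$, one can then solve linear systems in time $\widetilde O(\absn A\,\norm{A^{-1}})$, up to logarithms of the condition number and the precision (Corollary \ref{solver}). For a matrix with nonnegative entries this is nearly linear in the condition number, whatever the rank and sparsity.

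For an example, let $u$ be the uniform unit vector on coordinates $2,\dots,n$, and let $A=2I+e_1u^\top+ue_1^\top$. Both $\absn A$ and the condition number equal $3$, while every value in \eqref{kpmu} is at least $\sqrt{n-1}$.

The idea is to split $A$ into polylogarithmically many pieces with entries of comparable size. In each piece, the product of the largest row degree and the largest column degree is controlled by $\absn A$. We maintain the splitting through a family of edge orientations, in each of which an update moves only $O(\log mn)$ edges.

\subsection{Lower bounds}

Our main lower bound uses only the number of cells that an update writes.

\begin{result}[Theorem \ref{instance}]\label{r2}
Consider a data structure with word size $w$ and a $T$-query circuit, which writes at most $t$ cells per update. For every nonnegative matrix $B\neq0$ there is an order of insertion with the following property. If $A$ is obtained from $B$ by independent random signs, then with probability at least $1-2^{-w}$ the resulting encoding has
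\[
\mu\ \ge\ \frac{\absn A}{2H\,(384\,wtT^2)^{1+T/2}},\qquad H=1+\ln(mn),
\]
or has error greater than $\absn A/(4H\sqrt{mn})$.
\end{result}

For an efficient data structure and constant $T$, the denominator is polylogarithmic. So $\absn A$ is the right answer for every pattern of magnitudes and almost every choice of signs. The denominator remains $(mn)^{o(1)}$ for $T=o(\log mn/\log\log mn)$.

A random $n\times n$ sign matrix has $\absn A=n$ and $\norm A\approx2\sqrt n$. For these matrices a small constant relative error is allowed as well, and in this range of $T$ no efficient data structure achieves $\mu\le n^{1/2-\Omega(1)}\norm A$.

For data structures that are organized geometrically we can allow many more queries. This class contains the binary trees of \cite{KP}, as well as quadtrees and range trees with arbitrary summaries of polylogarithmic size at their nodes.

\begin{result}[Corollary \ref{regions}]\label{r3}
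Let $n$ be a power of two. Suppose that each cell holds an arbitrary function of a fixed connected region of the $n\times n$ grid of entries, and each entry lies in at most $t$ regions. For $99\%$ of sign matrices $A$, a $T$-query $(\mu,\sqrt n/30)$-encoding has $\mu=\Omega\big(n/(wtT^{9/2})\big)$.
\end{result}

Finally, the argument for Result \ref{r2} applies to static memories of nearly linear size. It gives a lower bound for the unitary synthesis problem of Aaronson and Kuperberg \cite{AK}. By counting, the oracle in that problem needs at least $2k-O(1)$ input bits.

\begin{result}[Theorem \ref{synthesis}]\label{r4}
A circuit that implements every $k$-qubit unitary to error $1/12$ in diamond norm, given a suitable Boolean oracle on $2k+\Delta$ bits with $\Delta\ge0$, makes $\Omega\big(k/(\Delta+\log k)\big)$ queries.
\end{result}

All three bounds follow from one lemma. For any fixed memory, the block $U_M$ can be estimated from a few heavily used cells and a random sample of the others. If $\mu$ is much smaller than $\absn A$, the error of this estimate is small compared with the entries of $A/\mu$. The sample then reveals most of the signs, although it has too few bits to describe them.

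\subsection{Related Work and Discussion}

Block encodings and the algorithms built on them are developed in \cite{CGJ,GSLW}. Our circuit is a linear combination of the sparse-matrix encodings of \cite{GSLW}. The new part is the decomposition and its maintenance. The connection between the top singular value of a graph and its densest subgraphs is due to Kannan and Vinay \cite{KV}. Layered decompositions and orientations were used to maintain dense subgraphs in \cite{BHNT,SW}, and we borrow these ideas.

In the weaker sparse-access model, linear systems can be solved with square-root dependence on the sparsity $s$ \cite{BHK}. Our parameter is never larger, since $\absn A\le\sqrt s\,\norm A$ when rows and columns have at most $s$ nonzero entries. Childs and Kothari \cite{CK} proved lower bounds for dense matrices in a black-box model, where the algorithm cannot choose how the input is encoded.

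For arbitrary encodings, Lombardi, Ma and Wright \cite{LMW} ruled out efficient unitary synthesis with one query. Huang, Ramkumar and Wright \cite{HRW} ruled out polynomially many queries when the oracle is uniformly random. Their work is the closest to our lower bounds. Our division of cells into heavy and light ones, according to a Frobenius weight, appears there, and related weights appear in \cite{LMW}. Their proof resamples the oracle and relies on its uniform distribution. We keep the memory fixed and put the randomness into an unbiased estimator, so the contents of the memory can be arbitrary.

Our proof also uses the hybrid argument \cite{BBBV} and compression by sampling cells \cite{KT,PTW,L12}. To our knowledge, Result \ref{r4} is the first superconstant query lower bound for synthesis from oracles that have arbitrary contents and are long enough to describe the target. It does not apply to the much longer oracles of \cite{OAI,BRSL,NSY}.

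Our lower bounds concern block encodings of matrices with typical signs. They do not constrain special sign patterns, or solvers that avoid block encodings. We also leave open the case of an arbitrary efficient data structure with polylogarithmically many queries. The static version of this case has a classical obstacle. The oracle of \cite{BRSL} has addresses of $\polylog(n)$ bits and is computable in time polynomial in $n$. Ruling out polylogarithmically many queries for all memories of size $\widetilde O(n^2)$ would therefore prove a superpolylogarithmic cell-probe lower bound for evaluating this oracle. We know of no such bound for any explicit problem with queries this short.

\section{Preliminaries}

We use the following form of the quantum linear system solver.

\begin{theorem}[\cite{CGJ}]\label{cgj}
Let $A$ be invertible and let $\gamma\ge\norm{A^{-1}}$ be given. Suppose that a $(\mu,0)$-encoding of $A$ and a circuit preparing $\ket b$ each take time $C$. Then a state within distance $\delta$ of $\ket{A^{-1}b}$ can be prepared in time $O(\mu\gamma C\,\polylog(\mu\gamma/\delta))$.
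\end{theorem}

We also use four standard facts.
\begin{enumerate}
\item If $0\le B'\le B$ entrywise then $\norm{B'}\le\norm B$. Moreover, $x^\top By=\norm B$ for some nonnegative unit vectors $x,y$.
\item If the biadjacency matrix of a bipartite graph has norm $\rho$, then at most $\rho\sqrt{|S||S'|}$ edges join a set $S$ of rows to a set $S'$ of columns. In particular, every degree is at most $\rho^2$.
\item A set of size $K$ has at most $2^{0.51K}$ subsets of size at most $K/9$, since the binary entropy of $1/9$ is below $0.51$.
\item Every $n\times n$ sign matrix has norm at least $\sqrt n$. A uniformly random one has norm at most $3\sqrt n$ with probability $1-o(1)$ \cite{G80}.
\end{enumerate}
For a vector $x$, we write $D_x$ for the diagonal matrix with diagonal $x$.

\section{The data structure}

After rescaling, fixed-point entries are integers. The main result of this section is the following.

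\begin{theorem}\label{upper}
Let the entries of $A\in\R^{m\times n}$ be integers of absolute value less than $2^\beta$, where $\beta=\polylog(mn)$. There is a deterministic efficient QRAM data structure, supporting insertions, deletions and changes of entries, that maintains a $(\mu,0)$-encoding of $A\ne0$ with
\[
\mu=O(\beta\log^3(mn))\,\absn A .
\]
Its circuit has four queries and $\polylog(mn)$ gates.
\end{theorem}

\subsection{Layered orientations}

Let $G$ be a bipartite graph between the $m$ rows and the $n$ columns, and let $\rho$ be the norm of its biadjacency matrix. Put $h=\lfloor\log_2(mn)\rfloor+2$. Fix integers $p,q\ge0$, and give every row capacity $p$ and every column capacity $q$.

A \emph{$(p,q)$-orientation} assigns each edge to a layer in $\{1,\dots,h+1\}$. An edge in a layer $\ell\le h$ is owned by one of its endpoints. Edges in layer $h+1$ have no owner and are called \emph{unplaced}. In each layer, the number of edges that a vertex owns is at most its capacity, and the vertex is \emph{full} in that layer if equality holds. We require the following invariant:
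\begin{equation}\label{inv}
\text{both endpoints of an edge in layer $\ell$ are full in all layers below $\ell$.}
\end{equation}

\begin{claim}\label{maintain}
A $(p,q)$-orientation can be maintained under edge insertions and deletions in deterministic worst-case time $\polylog(mn)$. Each update changes the layer or owner of at most $h+1$ edges.
\end{claim}

\begin{proof}
For each vertex and layer we store the incident edges and the number of owned edges, using balanced search trees. A new edge goes to the lowest layer in which one of its endpoints is not full, and that endpoint becomes its owner. If there is no such layer, the edge is unplaced. This preserves \eqref{inv}.

Deleting an unplaced edge requires nothing more. Deleting an edge owned by $v$ in layer $\ell$ leaves a vacancy at $(v,\ell)$. The vacancy can violate \eqref{inv} only for edges at $v$ in higher layers. If there are none, we stop. Otherwise we move one such edge $e$ from its layer $\ell'>\ell$ to layer $\ell$, with owner $v$. This fills the vacancy, and $e$ satisfies \eqref{inv} because its endpoints were already full below $\ell$. If $\ell'\le h$, the former owner of $e$ now has a vacancy in layer $\ell'$, and we repeat. The layer of the vacancy increases each time, so there are at most $h$ moves.
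\end{proof}

\begin{claim}\label{unplaced}
If a $(p,q)$-orientation has an unplaced edge, then $\rho^2\ge\max(p,1)\max(q,1)$.
\end{claim}

\begin{proof}
The endpoints of an unplaced edge have degrees at least $p+1$ and $q+1$. By Fact 2, this proves the claim when $p=0$ or $q=0$.

Now let $p,q\ge1$, and suppose that $\rho\le\sqrt{pq}$. Let $S_\ell$ and $S'_\ell$ be the sets of rows and columns that are full in all of the layers $1,\dots,\ell$. Put $z_\ell=p|S_\ell|+q|S'_\ell|$. Layer $\ell$ has at least $z_\ell$ edges, so $z_1\le mn$. By \eqref{inv}, every edge of layer $\ell+1$ joins $S_\ell$ to $S'_\ell$. Hence, for $\ell<h$,
\[
z_{\ell+1}\le\rho\sqrt{|S_\ell||S'_\ell|}\le\frac{\rho}{2\sqrt{pq}}\,z_\ell\le\frac{z_\ell}2 .
\]
It follows that $z_h<1$, so $S_h$ is empty. By \eqref{inv}, no edge is unplaced.
\end{proof}

\subsection{Decomposing the matrix}

Let $\mathcal P=\{0,1,2,4,\dots,p_{\max}\}$, where $p_{\max}$ is the least power of two that is at least $\max(m,n)$. We maintain a $(p,q)$-orientation of $G$ for every $(p,q)\in\mathcal P^2$.

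For an edge $e$, let $p(e)$ be the least row capacity among the orientations in which $e$ is owned by its row. Let $q(e)$ be the least column capacity among those in which $e$ is owned by its column. Both numbers are defined and positive. Indeed, in the $(p_{\max},0)$-orientation a row cannot be filled by edges other than $e$, so $e$ lies in layer $1$ and is owned by its row. The same argument applies to columns.

Let $\Gamma$ be the least power of two that is at least $h|\mathcal P|$.

\begin{claim}\label{types}
Every edge satisfies $p(e)q(e)\le4\rho^2$. Each row has at most $\Gamma p$ edges with $p(e)=p$, and each column has at most $\Gamma q$ edges with $q(e)=q$.
\end{claim}

\begin{proof}
Let $p^-$ and $q^-$ be the predecessors of $p(e)$ and $q(e)$ in $\mathcal P$. By minimality, neither endpoint owns $e$ in the $(p^-,q^-)$-orientation, so $e$ is unplaced there. Claim \ref{unplaced} gives
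\[
\rho^2\ge\max(p^-,1)\max(q^-,1)\ge p(e)q(e)/4 .
\]
For the second statement, there are $|\mathcal P|$ orientations with row capacity $p$, and a row owns at most $hp$ edges in each. Columns are treated in the same way.
\end{proof}

For $0\le c<\beta$, we apply this construction to the graph $G_c$ of the entries with $2^c\le|a_{ij}|<2^{c+1}$. By Fact 1, its norm $\rho_c$ satisfies $2^c\rho_c\le\absn A$. The \emph{type} of an entry $e$ of $G_c$ is the triple $(c,p(e),q(e))$.

For a type $\theta=(c,p,q)$, put $P_\theta=\Gamma p$. Choose $Q_\theta\in\{\Gamma q,2\Gamma q\}$ so that $P_\theta Q_\theta$ is a square, and define the integer
\[
\mu_\theta=2^{c+1}\sqrt{P_\theta Q_\theta}.
\]
Let $\mu$ be the least power of two that is at least $\sum_\theta\mu_\theta$, where the sum is over the types that occur.

For fixed $c$ and $p$, the values $\sqrt{pq}$ that occur lie in a geometric progression with ratio $\sqrt2$ and are at most $2\rho_c$. Their sum is therefore $O(\rho_c)$. Summing over $p$ and $c$ gives
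\begin{equation}\label{mubound}
\mu=O\Big(\Gamma|\mathcal P|\sum_{c<\beta}2^c\rho_c\Big)=O(\beta\log^3(mn))\,\absn A .
\end{equation}

\subsection{The block encoding}

For each type $\theta$, every row keeps its entries of type $\theta$ in an array of length $P_\theta$. Every column keeps its entries of type $\theta$ in an array of length $Q_\theta$. These lengths suffice by Claim \ref{types}. If $a_{ij}$ has position $l$ in its row array and position $k$ in its column array, we store
\[
\mathsf{Row}[\theta,i,l]=(j,k,a_{ij}),\qquad \mathsf{Col}[\theta,j,k]=(i,l,a_{ij}).
\]
Unused positions are zero and are never written. A header cell lists the types that occur. On input $\ket j$, the circuit acts as follows.

\begin{enumerate}
\item Query the header and prepare the uniform superposition over $u\in\{0,\dots,\mu-1\}$. Compute a type $\theta(u)$, so that each type $\theta$ that occurs is assigned exactly $\mu_\theta$ values of $u$. Raise a flag on the remaining values.
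\item Prepare the uniform superposition over $k<Q_\theta$. Query $\mathsf{Col}[\theta,j,k]$ into empty registers, obtaining $(i,l,a)$.
\item Prepare the uniform superposition over $z<2^{c+1}$ and raise a second flag if $z\ge|a|$. Undo the preparation of $z$, and apply the phase $-1$ if $a<0$.
\item Query $\mathsf{Row}[\theta,i,l]$ into the registers that hold $(j,k,a)$. Apply to $l$ the inverse of the preparation of the uniform superposition over $P_\theta$ values. Swap $i$ into the first register.
\item Uncompute $\theta(u)$, undo the preparation of $u$, and query the header again to erase it.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{upper}]
All superpositions range over powers of two, so they are prepared exactly by controlled Hadamard gates. The remaining operations are reversible arithmetic on $\polylog(mn)$ bits, a sign flip and four queries.

Only branches with both flags down contribute to the block. An unused position has $a=0$ and always raises the second flag. A position holding $a_{ij}$ keeps amplitude $a_{ij}/2^{c+1}$ in step 3, and the query in step 4 sets $(j,k,a)$ to zero. Each nonzero entry occupies exactly one position in the column arrays. Hence, if $a_{ij}$ has type $\theta$,
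\[
(U_M)_{ij}=\frac{\mu_\theta}{\mu}\cdot\frac1{\sqrt{Q_\theta}}\cdot\frac{a_{ij}}{2^{c+1}}\cdot\frac1{\sqrt{P_\theta}}=\frac{a_{ij}}\mu .
\]
If $a_{ij}=0$, no branch contributes. The bound on $\mu$ is \eqref{mubound}.

A change of an entry is a deletion followed by an insertion. By Claim \ref{maintain}, each of these affects the types of at most $(h+1)|\mathcal P|^2$ entries. We first remove these entries from their arrays, filling each gap with the last element of its array and correcting that element's two cells. We then append the entries to their new arrays. A counter for each type maintains the header. All of this takes worst-case time $\polylog(mn)$, and each nonzero entry accounts for $\polylog(mn)$ occupied cells.
\end{proof}

If the occupied cells must be contiguous, they can be kept in a balanced search tree. Each query is then replaced by $O(\log mn)$ queries, and the circuit still has polylogarithmic size. Combining Theorems \ref{upper} and \ref{cgj} gives the solver.

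\begin{corollary}\label{solver}
Let an invertible $A$ be stored as in Theorem \ref{upper}, and let $\ket b$ be preparable in time $\polylog(n)$. Given $\gamma\ge\norm{A^{-1}}$, put $\kappa'=\gamma\absn A$. A state within distance $\delta$ of $\ket{A^{-1}b}$ can be prepared in time $O(\kappa'\,\polylog(n\kappa'/\delta))$.
\end{corollary}

\section{Sampling the memory of a quantum circuit}

Fix a $T$-query circuit and unit vectors $x\in\R^m$ and $y\in\R^n$. Fix also two memories, the true memory $M$ and a default memory $M_0$, and a partition $\mathcal G$ of the cells into groups.

For $I\subseteq\mathcal G$, let $M_I$ agree with $M$ on the groups in $I$ and with $M_0$ elsewhere. Put $X_I=D_xU_{M_I}D_y$ and $X=X_{\mathcal G}$. For $r\in\R^{\mathcal G}$, define the multilinear extension
\[
F(r)=\sum_{I\subseteq\mathcal G}X_I\prod_{g\in I}r_g\prod_{g\notin I}(1-r_g).
\]
Only sets $I$ inside the support of $r$ contribute. Thus $F(r)$ is determined by $r$, by $M_0$, and by the contents of $M$ on the groups with $r_g\ne0$.

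\begin{lemma}\label{sampling}
For every $\lambda>0$ there is a set $\mathcal H$ of at most $T/\lambda$ groups with the following property. Let $0<p\le1$ and $\eta=(1-p)/p$. Set $r_g=1$ for $g\in\mathcal H$. Independently for each other group, set $r_g=1/p$ with probability $p$ and $r_g=0$ otherwise. Then
\[
\E\,\norm{F(r)-X}_F^2\le11\,T^2\lambda\,\max(1,4\eta T^2)^T .
\]
\end{lemma}

\begin{proof}
Let $J_{\rm in}$ and $J_{\rm out}$ be the isometries $\ket j\mapsto\ket{j,0}$ on $\mathbb C^n$ and $\mathbb C^m$. Let $\Pi_g$ project onto the states whose address register lies in $g$. For $1\le\tau\le T$, let
\[
L_\tau=D_xJ_{\rm out}^\dagger V_TO_M\cdots O_MV_\tau
\]
be the part of the circuit after query $\tau$. Then $\sum_g\norm{L_\tau\Pi_g}_F^2=\norm{L_\tau}_F^2=1$.

Call $g$ \emph{heavy} if $\norm{L_\tau\Pi_g}_F^2>\lambda$ for some $\tau$, and \emph{light} otherwise. Let $\mathcal H$ be the set of heavy groups, so that $|\mathcal H|\le T/\lambda$.

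\medskip\noindent\emph{The variance.}
Expanding $F$ around the all-ones vector gives
\[
F(r)=\sum_{J\subseteq\mathcal G}\Delta_J\prod_{g\in J}(r_g-1),\qquad \Delta_J=\sum_{I\subseteq J}(-1)^{|I|}X_{\mathcal G\setminus I}.
\]
The variables $r_g-1$ vanish on heavy groups. On light groups they are independent, with mean $0$ and variance $\eta$. Since $\Delta_\emptyset=X$,
\begin{equation}\label{variance}
\E\,\norm{F(r)-X}_F^2=\sum_{k\ge1}\eta^k\sum_{|J|=k}\norm{\Delta_J}_F^2 .
\end{equation}
Here and below, $J$ ranges over sets of light groups.

\medskip\noindent\emph{A hybrid expansion.}
Put $Q_g=\Pi_g(O_M-O_{M_0})$. Queries commute with $\Pi_g$, so $Q_g=\Pi_gQ_g\Pi_g$, and $\norm{Q_g}\le2$. Replace query number $\tau$ by
\[
O_{M_0}+\sum_gs_{g,\tau}Q_g .
\]
The resulting block is affine in the vector $(s_{g,\tau})_g$ for each fixed $\tau$. It equals $U_{M_I}$ when $s_{g,\tau}$ is the indicator of $g\in I$ for all $\tau$.

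For each $g\in J$, the sum defining $\Delta_J$ takes the difference between $(s_{g,\tau})_\tau=(1,\dots,1)$ and $(0,\dots,0)$. Telescope this difference through the vectors $(1,\dots,1,0,\dots,0)$. This writes $\Delta_J$ as a sum over the choices of a time $\tau(g)$ for each $g\in J$. A term in which two groups have the same time is a second difference of an affine function, so it vanishes.

At most $T^k$ terms remain, where $k=|J|$. Each is specified by times $\tau_1<\dots<\tau_k$ and an ordering $g_1,\dots,g_k$ of $J$. In this term, query $\tau_i$ is replaced by $Q_{g_i}$. Every other query $\tau$ is a unitary query to the memory that agrees with $M_0$ on the groups $g_i$ with $\tau_i<\tau$, and with $M$ elsewhere.

\medskip\noindent\emph{Bounding the terms.}
Fix the times, and write the term as $L'Z(g_1,\dots,g_k)$. Here $Z$ is the product from $J_{\rm in}D_y$ up to and including $Q_{g_k}$, and $L'$ is the rest.

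The matrix $Z(g_1,\dots,g_i)$ is obtained from $Z(g_1,\dots,g_{i-1})$ by applying a unitary that depends only on $g_1,\dots,g_{i-1}$, followed by $Q_{g_i}$. For every matrix $Y$ we have $\sum_g\norm{Q_gY}_F^2\le4\norm Y_F^2$. Starting from $\norm{J_{\rm in}D_y}_F=1$, induction gives
\begin{equation}\label{prefix}
\sum_{g_1,\dots,g_k}\norm{Z(g_1,\dots,g_k)}_F^2\le4^k .
\end{equation}

The matrix $L'$ is $L_{\tau_k}$ with each query replaced by the unitary $O'=O_M-\sum_{g\in J}Q_g$. Changing these queries one at a time, we obtain
\[
L'=L_{\tau_k}+\sum_{\tau>\tau_k}L_\tau(O'-O_M)Y_\tau
\]
for some unitaries $Y_\tau$. Let $\Pi_J=\sum_{g\in J}\Pi_g$. The operator $O'-O_M=\Pi_J(O'-O_M)$ has norm at most $2$. Also $\norm{L_\tau\Pi_J}\le\sqrt{k\lambda}$, because the groups in $J$ are light. Since $Z=\Pi_{g_k}Z$,
\begin{equation}\label{suffix}
\norm{L'Z}_F\le\big(\sqrt\lambda+2(T-1)\sqrt{k\lambda}\big)\norm Z_F\le2T\sqrt{k\lambda}\,\norm Z_F .
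\end{equation}

Apply the Cauchy--Schwarz inequality to the terms of each $\Delta_J$, and then use \eqref{prefix} and \eqref{suffix}:
\[
\sum_{|J|=k}\norm{\Delta_J}_F^2\le T^k\binom Tk\cdot4T^2k\lambda\cdot4^k\le4T^2\lambda\,\frac{(4T^2)^k}{(k-1)!}.
\]
The left side vanishes for $k>T$. Substituting into \eqref{variance} and using $4e<11$ proves the lemma.
\end{proof}

\section{Lower bounds for QRAM data structures}

\subsection{Arbitrary data structures}

We first turn Lemma \ref{sampling} into a counting statement. Let $E\subseteq[m]\times[n]$ have size $K$, let $x,y$ be nonnegative unit vectors, and let $\omega>0$. Suppose that for each $\sigma\in\{\pm1\}^E$ we have a real matrix $A_\sigma$ with
\[
\sigma_{ij}\,x_i(A_\sigma)_{ij}\,y_j\ge\omega\qquad\text{for all }(i,j)\in E .
\]
Fix a $T$-query circuit, a memory $M_0$ with word size $w$, and a number $t\ge1$. Put $R=384\,wtT^2$.

Call $\sigma$ \emph{cheap} if there are a memory $M$ that differs from $M_0$ in at most $tK$ cells and a number $\mu>0$ such that
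\begin{equation}\label{cheap}
\mu\le\frac{K\omega}{2R^{1+T/2}}\qquad\text{and}\qquad\norm{D_x(\mu U_M-A_\sigma)D_y}_F\le\frac{\omega\sqrt K}4 .
\end{equation}

\begin{proposition}\label{count}
At most a fraction $2^{-w}$ of the sign patterns are cheap.
\end{proposition}

\begin{proof}
We may assume that a cheap pattern exists. The entries of $U_M$ have modulus at most $1$, so $\norm{D_xU_MD_y}_F\le1$. The second inequality in \eqref{cheap} then gives $\mu\ge\frac34\omega\sqrt K$. Together with the first, this implies $K\ge R^3\ge10w$.

Let $\sigma$ be cheap, with witnesses $M$ and $\mu$. Apply Lemma \ref{sampling} with single cells as groups and
\[
\lambda=\frac{96wT}K,\qquad p=\frac1{96wt}.
\]
List the cells $g$ with $r_g\ne0$ and $M(g)\ne M_0(g)$. For each one, record its address, its contents and whether it is heavy, using at most $3w$ bits. This list determines $F(r)$, because $F$ does not depend on $r_g$ when $M(g)=M_0(g)$.

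The expected number of listed cells is at most $T/\lambda+ptK=K/(48w)$. By Markov's inequality, the list has at most $K/4$ bits with probability at least $3/4$. Also $4\eta T^2\le R$. By Lemma \ref{sampling} and Markov's inequality, with probability at least $1/2$,
\[
\norm{F(r)-X}_F^2\le\frac{2112\,wT^3R^T}K\le\frac{R^{T+2}}{64K}.
\]
Fix an outcome for which both events hold. By \eqref{cheap},
\[
\norm{\mu F(r)-D_xA_\sigma D_y}_F\le\frac{\omega\sqrt K}{16}+\frac{\omega\sqrt K}4\le\frac{\omega\sqrt K}3 .
\]

Guess $\sigma_{ij}$ to be the sign of the real part of $F(r)_{ij}$, with a fixed rule for zero. Each wrong guess contributes at least $\omega^2$ to the square of the left side. So at most $K/9$ guesses are wrong.

Thus every cheap pattern is determined by a string of at most $K/4$ bits and a set of at most $K/9$ positions. By Fact 3, there are at most $2^{1+K/4+0.51K}$ cheap patterns. Their fraction is at most $2^{1-0.24K}\le2^{-w}$.
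\end{proof}

\begin{theorem}\label{instance}
Consider a data structure for $m\times n$ matrices with word size $w$ and a $T$-query circuit, which writes at most $t\ge1$ cells per update. Let $H=1+\ln(mn)$. For every nonnegative $B\ne0$ there is an order of its nonzero entries with the following property. Give these entries independent uniform signs, insert them in this order, and call the resulting matrix $A$. With probability at least $1-2^{-w}$, the final memory does not yield a $(\mu,\epsilon)$-encoding of $A$ with
\[
\mu\le\frac{\absn A}{2H\,(384\,wtT^2)^{1+T/2}}\qquad\text{and}\qquad\epsilon\le\frac{\absn A}{4H\sqrt{mn}} .
\]
This holds even if the data structure is randomized and its circuit depends on $B$.
\end{theorem}

\begin{proof}
Note that $\absn A=\norm B$. Take nonnegative unit vectors with $x^\top By=\norm B$. Sort the $mn$ numbers $x_iB_{ij}y_j$ as $\omega_1\ge\omega_2\ge\cdots$. Their sum is $\norm B$, and $\sum_{K\le mn}1/K\le H$. Hence for some $K$,
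\[
\omega_K\ge\omega:=\frac{\norm B}{HK}.
\]
Let $E$ consist of the positions of $\omega_1,\dots,\omega_K$, and insert these entries last.

Condition on the coins of the data structure and on the signs outside $E$. This fixes the memory $M_0$ before the last $K$ insertions. Whatever the signs $\sigma$ on $E$, the final memory $M$ differs from $M_0$ in at most $tK$ cells.

Suppose that $M$ yields an encoding with the stated parameters. The first inequality in \eqref{cheap} holds because $K\omega=\norm B/H$. Every entry of $\mu U_M-A$ has modulus at most $\epsilon$, so
\[
\norm{D_x(\mu U_M-A)D_y}_F\le\epsilon\le\frac{\norm B}{4H\sqrt K}=\frac{\omega\sqrt K}4 .
\]
So $\sigma$ is cheap, and Proposition \ref{count} applies.
\end{proof}

Since the circuit may depend on $B$, queries that only read magnitudes need not be counted in $T$. In particular, the theorem covers the walks of \cite{KP} with constant $T$. They descend trees of logarithmic depth, but read signs only a constant number of times.

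For dense sign matrices we can allow a much larger error.

\begin{corollary}\label{dense}
Fix a $T$-query circuit, a memory $M_0$ with word size $w$, and $t\ge1$. For all but a fraction $2^{-w}$ of the matrices $A\in\{\pm1\}^{n\times n}$, the following holds. Every $(\mu,\sqrt n/4)$-encoding of $A$ by a memory that differs from $M_0$ in at most $tn^2$ cells has
\[
\mu>\frac{n}{2\,(384\,wtT^2)^{1+T/2}} .
\]
\end{corollary}

\begin{proof}
Apply Proposition \ref{count} with $x,y$ uniform, $E=[n]\times[n]$ and $\omega=1/n$. For every matrix $Y$ we have $\norm{D_xYD_y}_F=\norm Y_F/n\le\norm Y/\sqrt n$. So error $\sqrt n/4$ implies the second inequality in \eqref{cheap}.
\end{proof}

The corollary covers $t$ writes per insertion in any order. It also covers a static memory of $tn^2$ cells built with unlimited preprocessing time.

\subsection{Data structures with local cells}

Lemma \ref{sampling} has no exponential dependence on $T$ when only a fraction of order $1/T^2$ of the groups is discarded. We now use it in this regime.

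Partition the entries of an $n\times n$ matrix into $N=n^2/d$ parts of $d$ entries each. Suppose that the memory $M_A$ is a function of $A$. Call a cell \emph{local} if its contents are determined by the entries of one fixed part, and \emph{global} otherwise. The number of local cells is not restricted.

\begin{theorem}\label{local}
Fix a $T$-query circuit. Suppose that $d\ge256T^2$ and that the global cells have at most $n^2/(64T^2)$ bits in total. For at least $99\%$ of the matrices $A\in\{\pm1\}^{n\times n}$, every $(\mu,\sqrt n/30)$-encoding of $A$ by $M_A$ has
\[
\mu>\frac n{5000\,T^{5/2}\sqrt d}.
\]
\end{theorem}

\begin{proof}
Call $A$ bad if the conclusion fails for it, and assume that a bad matrix exists. Put $\delta=1/(8T^2)$. By Fact 4, every encoding with the stated error has $\mu\ge29\sqrt n/30>1/2$. Hence $\sqrt N\ge2500\,T^{5/2}$, and so $\delta N\ge10^5$.

Fix a bad $A$ and a value of $\mu$ that witnesses this. Form one group from the local cells of each part, and one more from the global cells. Let $M=M_A$. Let $M_0$ agree with $M_A$ on the global cells and be zero elsewhere, so that $F$ does not depend on the global group's variable. We identify the other groups with the parts.

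Apply Lemma \ref{sampling} with $x,y$ uniform, $\lambda=400T/N$ and $p=1-\delta$. Then $|\mathcal H|\le N/400$ and $4\eta T^2\le1$. To sample $r$, draw a set $\mathcal D$ that contains each part independently with probability $\delta$. Set $r_g=1$ on $\mathcal H$, $r_g=0$ on $\mathcal D\setminus\mathcal H$, and $r_g=1/p$ elsewhere. The distribution of $\mathcal D$ does not depend on $A$.

We have $\norm{\mu X-A/n}_F\le1/30$. Each of the following events has probability at least $0.9$. The first follows from Chebyshev's inequality and the others from Markov's inequality.
\begin{enumerate}
\item $|\mathcal D|\ge\delta N/2$.
\item $|\mathcal D\cap\mathcal H|\le\delta N/40$.
\item The restriction of $\mu X-A/n$ to the parts in $\mathcal D$ has squared Frobenius norm at most $\delta/90$.
\item $\norm{F(r)-X}_F^2\le44000\,T^3/N$.
\end{enumerate}
By averaging, there is one set $\mathcal D$ for which all four events hold for at least half of the bad matrices. Fix it, and let $K=d|\mathcal D|$. Event 1 gives $K\ge\delta n^2/2=n^2/(16T^2)$.

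For each of these matrices, event 4 and the bound on $\mu$ give $\mu\norm{F(r)-X}_F\le0.12\sqrt\delta$. With event 3, the restriction of $\mu F(r)-A/n$ to $\mathcal D$ has squared Frobenius norm at most
\[
\big(0.12+1/\sqrt{90}\big)^2\delta\le\delta/18 .
\]
If we guess each entry in $\mathcal D$ from the sign of the real part of $F(r)$, a wrong guess contributes at least $1/n^2$. So at most $\delta n^2/18\le K/9$ guesses are wrong.

Such a matrix is therefore determined by the following data, of which the first four items determine $F(r)$.
\begin{itemize}
\item The entries outside $\mathcal D$, with $2^{n^2-K}$ possibilities.
\item The global cells, with at most $2^{K/4}$ possibilities.
\item The set of heavy parts, with at most $2^N\le2^{K/16}$ possibilities.
\item The entries in $\mathcal D\cap\mathcal H$, with at most $2^{K/20}$ possibilities by events 1 and 2.
\item The positions of the wrong guesses, with at most $2^{0.51K}$ possibilities.
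\end{itemize}
The product is at most $2^{n^2-K/8}$. Hence the fraction of bad matrices is at most $2^{1-K/8}<1/100$.
\end{proof}

A \emph{region} is a set of entries that is connected under horizontal and vertical adjacency. Intervals of rows, intervals of columns and contiguous blocks are all regions.

\begin{corollary}\label{regions}
Let $n$ be a power of two, and fix a $T$-query circuit with word size $w$. Suppose that each nonconstant cell is a function of the entries in a fixed region, and that each entry lies in the regions of at most $t\ge1$ cells. For at least $99\%$ of the matrices $A\in\{\pm1\}^{n\times n}$, every $(\mu,\sqrt n/30)$-encoding of $A$ by $M_A$ has
\[
\mu=\Omega\Big(\frac n{wtT^{9/2}}\Big).
\]
\end{corollary}

\begin{proof}
Let $b$ be the power of two with $128\,wtT^2\le b<256\,wtT^2$. If $b>n$, the bound follows from $\mu>1/2$. Otherwise, partition the matrix into $b\times b$ tiles.

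A region that is not contained in one tile includes an entry from the last row or last column of some tile. There are at most $2n^2/b$ such entries. The global cells therefore have at most $2wtn^2/b\le n^2/(64T^2)$ bits. Apply Theorem \ref{local} with $d=b^2$.
\end{proof}

In particular, if $w$ and $t$ are polylogarithmic, such a data structure needs $T=\widetilde\Omega(n^{1/9})$ queries to reach $\mu=\widetilde O(\norm A)$ on most sign matrices.

\subsection{Unitary synthesis from short oracles}

\begin{theorem}\label{synthesis}
Let $\Delta\ge0$. Suppose that a circuit makes $T$ queries to a Boolean function on $2k+\Delta$ bits. Suppose also that for every $k$-qubit unitary $V$ there is a function for which the circuit, after discarding its ancillas, implements a channel within $1/12$ of conjugation by $V$ in diamond norm. Then $T=\Omega\big(k/(\Delta+\log k)\big)$.
\end{theorem}

\begin{proof}
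We may assume that $k$ is large and $1\le T\le k$. Let $n=2^{k-1}$. For a sign matrix $A$ with $\norm A\le3\sqrt n$, put $C=A/(3\sqrt n)$ and
\[
S=\begin{pmatrix}\sqrt{I-CC^\top}&C\\ C^\top&-\sqrt{I-C^\top C}\end{pmatrix}.
\]
This matrix is symmetric, has trace zero and satisfies $S^2=I$. Hence $S=V^\dagger Z_1V$ for some $k$-qubit unitary $V$, where $Z_1$ is the Pauli $Z$ operator on the first qubit.

Run the circuit with the oracle for $V$, apply $Z_1$, and run the circuit backwards. If $\mathcal N$ is the implemented channel, the block of this $2T$-query circuit is $\mathcal N^\dagger(Z_1)$. By duality between the trace norm and the spectral norm, $\norm{\mathcal N^\dagger(Z_1)-S}\le1/12$. Flipping the first input qubit selects the upper right $n\times n$ submatrix. This gives a $(3\sqrt n,\sqrt n/4)$-encoding of $A$, by a circuit that does not depend on $A$.

The oracle is a memory with word size $w=2k+\Delta$ and $tn^2$ cells, where $t=2^{\Delta+2}$. By Fact 4, the encoding exists for more than half of all sign matrices. Corollary \ref{dense}, applied with $2T$ queries, gives
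\[
\big(1536\,wtT^2\big)^{1+T}>\sqrt n/6 .
\]
The logarithm of the base is $O(\Delta+\log k)$, and the logarithm of the right side is $\Omega(k)$. Since $1+T\le2T$, the theorem follows.
\end{proof}

\end{document}
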